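# A Short Proof of the Error Bounds for Gram-Schmidt Reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the bounds of Daniel, Gragg, Kaufman and Stewart for one Gram-Schmidt step against an $m\times n$ matrix $Q$ ($m>n$) with $\|Q^TQ-I\|\le\epsilon$. The rounding model and the constants are the original ones. With accumulated inner products all three bounds are proved for every $\epsilon$. In single precision the two length bounds are proved for every $\epsilon$, and the orthogonality bound for $\epsilon\le 2/(3m^{1/2})$, or for every $\epsilon$ after one constant is multiplied by $(1+\epsilon)^{1/2}$. An example shows that this last bound, as originally printed, is false when $\epsilon$ is unrestricted.

## 1. Introduction

To append a column $v$ to a QR factorization one replaces $v$ by $v-QQ^Tv$, repeating the step if cancellation has spoiled the result. Daniel, Gragg, Kaufman and Stewart [3] based their stopping test for this iteration on three inequalities for a single computed step [3, Theorem 4.1]. The inequalities are valid to all orders in the machine unit, and their leading constants grow only linearly with the dimensions.

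Our object is a simpler proof of that theorem. The argument in [3] bounds the partial sums of a matrix by vector product and their accumulated errors by a coupled induction. It then eliminates the intermediate vectors from a system of error equations and inequalities, using a sharpened estimate which is not displayed. The single precision estimate is stated without derivation.

We estimate no partial sum and no intermediate vector. Our main tool is the observation that *one floating point vector addition rescales the rows of a block of columns of the matrix, and so is a small relative perturbation in the spectral norm*. Such perturbations compose by multiplying their factors. The whole computed step therefore has the form
$$v'=(I+D)v-\hat Q\tilde Q^Tv,$$
with $D$ small and $\hat Q$, $\tilde Q$ close to $Q$. The theorem is read off from this formula, for both precisions at once.

Reorthogonalization was analyzed earlier by Abdelmalek [1], and later by Hoffmann [7] and by Giraud, Langou, Rozložník and van den Eshof [4]. A brief treatment of one step is that of Barlow and Smoktunowicz [2, Lemmas 2.1 and 2.2]. It is of first order and uses the usual product bounds, whose terms $mn^{1/2}$ and $n^{3/2}$ are too large to give the theorem of [3].

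Several of our ingredients are old. Moving rounding errors into the matrix is Wilkinson's method [8], and the multiplication of error factors is standard [6, Chapter 3]. Error formulas for scalar sums in terms of partial sums are given in [5] and [6, Chapter 4]. The linear growth of the error in a product is due to [3, Lemma 4.1], as are the use of the Frobenius norm for the multiplication errors and the passage from (3.4) below to the three inequalities. What we add is the spectral norm backward analysis which replaces that lemma and the elimination.

One clause of the original theorem needs correction: in single precision, a factor $\|Q\|$ is missing from the orthogonality bound. We prove the corrected bound for all $\epsilon$, and the printed one for $\epsilon\le2/(3m^{1/2})$. This includes the practical range $m\le10^4$, $\epsilon<10^{-4}$ given in [3].

Section 2 fixes the arithmetic, and Section 3 contains the complete proof. Section 4 shows why the correction is unavoidable.

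Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $m>n\ge1$.

## 2. The Arithmetic, With Errors as Matrices

We use the model of [3], in which overflow and underflow are excluded. Let $\delta_0$ be the machine unit and put $\lambda\equiv\frac32\delta_0$. A single precision product has relative error at most $\delta_0/(1+\delta_0)$. A single precision sum or difference is exact for operands with relative errors at most $\lambda$.

A product $y=Ax$, with $A=(a_1,\dots,a_p)$ and $x=(\xi_1,\dots,\xi_p)^T$, is accumulated column by column. Collecting the errors of each step in diagonal matrices, we have
$$y_0=0,\qquad y_k=(I+D_k)y_{k-1}+(I+F_k)a_k\xi_k,\qquad y=y_p,\tag{2.1}$$
where $\|D_k\|\le\theta$ and $\|F_k\|\le\phi$. In single precision, denoted by fl,
$$\theta=\lambda,\qquad \phi=\mu\equiv\lambda+\frac{(1+\lambda)\delta_0}{1+\delta_0}=\frac53\lambda+\frac{\delta_0^2}{2(1+\delta_0)}\le\frac53\lambda+\frac{\lambda^2}{1+\lambda}.\tag{2.2}$$
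With accumulated inner products, denoted by $\mathrm{fl}_2$, we have $\theta=\phi=\frac32\delta_0^2$. The final rounding to single precision then multiplies $y$ by a matrix $I+D'$ with $\|D'\|\le\delta_0$. Only the norms of the error matrices will be used, not their diagonal form.

Call $B$ a *$\rho$-perturbation* of $A$ if $\|B-A\|\le(\rho-1)\|A\|$. In that case $\|B\|\le\rho\|A\|$. If in turn $C$ is a $\sigma$-perturbation of $B$, then
$$\|C-A\|\le[(\sigma-1)\rho+(\rho-1)]\,\|A\|=(\rho\sigma-1)\|A\|.$$
Thus *the factors of successive perturbations multiply*.

## 3. The Error Bounds

**LEMMA 3.1 (ON THE BACKWARD ERROR OF A PRODUCT).** *If $A$ has rank at most $n$, then the result of* (2.1) *is $y=\hat Ax$, where $\hat A$ is a $(1+\phi n^{1/2})(1+\theta)^{p-1}$-perturbation of $A$.*

*Proof.* By (2.1), $y=\hat Ax$, where the $j$th column of $\hat A$ is
$$(I+D_p)\cdots(I+D_{j+1})(I+F_j)a_j.$$
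We pass from $A$ to $\hat A$ in $p$ moves. First replace every $a_j$ by $(I+F_j)a_j$. The change has norm at most $\phi\|A\|_F\le\phi n^{1/2}\|A\|$. Then, for $k=2,\dots,p$, multiply the first $k-1$ columns of the current matrix $B$ by $I+D_k$. The change is $D_kBP$, with $P$ a coordinate projector, so its norm is at most $\theta\|B\|$. Now multiply the $p$ factors. ∎

*Applications.* Since $(1+\theta)^p-1\le p\theta(1+\theta)^{p-1}$, we have
$$(1+\phi n^{1/2})(1+\theta)^p-1\le\Big(\frac{p\theta}{1+\theta}+\phi n^{1/2}\Big)(1+\theta)^p.\tag{3.1}$$

a. *Single Precision.* If $p\ge n$, then (2.2) gives $\mu n^{1/2}\le\frac53\lambda n^{1/2}+p\lambda^2/(1+\lambda)$. Hence (3.1) yields
$$(1+\mu n^{1/2})(1+\lambda)^p\le\nu_p\equiv1+\big(p+\tfrac53n^{1/2}\big)\lambda(1+\lambda)^p.\tag{3.2}$$
In particular, the factor of Lemma 3.1 for $A\in\mathbf R^{n\times m}$ is at most $1+\kappa$, with $\kappa\equiv\nu_{m-1}-1$.

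b. *Accumulated Inner Products.* By (3.1) the same factor is at most $1+\kappa$, where now
$$\kappa\equiv\tfrac32(m+n^{1/2})\delta_0^2\big(1+\tfrac32\delta_0^2\big)^m.$$

Given $\epsilon\ge0$, put $\gamma\equiv(1+\epsilon)^{1/2}$. The number $\delta$ of [3], which is close to $\delta_0$ in practice, is the largest of
$$\begin{aligned}
\delta_4&\equiv\delta_0+(m+n^{1/2})\delta_0^2(1+\delta_0)\big(1+\tfrac32\delta_0^2\big)^m\nu_n\gamma^2,\\
\delta_5&\equiv\delta_0(1+\delta_0)(1+\lambda)^n,\\
\delta_6&\equiv\delta_0(1+\lambda)^m\nu_n.
\end{aligned}$$

**THEOREM 3.1.** *Suppose that $Q\in\mathbf R^{m\times n}$ $(m>n)$ and $v^0\in\mathbf R^m$ consist of floating point numbers, and that $Q^TQ=I+E$ with $\|E\|\le\epsilon$. For $k\ge1$ compute, in the arithmetic of Section 2,*
$$s^k=\mathrm{fl}_2(Q^Tv^{k-1}),\qquad u^k=\mathrm{fl}(Qs^k),\qquad v^k=\mathrm{fl}(v^{k-1}-u^k).$$
*Let $\alpha\ge\frac32\gamma\delta$ and $\beta\equiv\epsilon+\frac32(n^{1/2}+1)^2\gamma^2\delta$. Then, for $k\ge0$:*

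1. $\|Q^Tv^{k+1}\|\le\alpha\|v^k\|+\beta\|Q^Tv^k\|$;
2. $\|v^{k+1}\|\le[\|v^k\|^2-(1-\epsilon)\|Q^Tv^k\|^2]^{1/2}+\alpha\|v^k\|+\beta\|Q^Tv^k\|$;
3. $\|v^{k+1}\|\ge[\|v^k\|^2-(1+\epsilon)\|Q^Tv^k\|^2]^{1/2}-\alpha\|v^k\|-\beta\|Q^Tv^k\|$, *if* $\gamma\|Q^Tv^k\|\le\|v^k\|$.

*Suppose instead that $s^k$ is computed with* fl *and that $\alpha\ge\frac32(m^{1/2}+1)^2\gamma^2\delta$. Then* 2 *and* 3 *hold for every $\epsilon$, and* 1 *holds if $\epsilon\le2/(3m^{1/2})$. Moreover,* 1 *holds for every $\epsilon$ if $\alpha\ge\frac32(m+\frac53n^{1/2})\gamma^3\delta$.*

*Proof.* Write $v$, $s$, $v'$ for $v^k$, $s^{k+1}$, $v^{k+1}$. Put $r\equiv Q^Tv$, and note that $\|Q\|\le\gamma$. Lemma 3.1, applied to $Q^T$ and to $Q$, gives
$$s=(I+D')\tilde Q^Tv,\qquad v'=(I+D)v-(I+D'')\bar Qs.$$
Here $\tilde Q$ and $\bar Q$ are perturbations of $Q$ with factors $1+\kappa$ and $(1+\mu n^{1/2})(1+\lambda)^{n-1}$. Also $\|D\|,\|D''\|\le\lambda$ and $\|D'\|\le\delta_0$, with $D'=0$ in the fl case. Multiplying factors and using (3.2), we see that $\hat Q\equiv(I+D'')\bar Q(I+D')$ is a $\rho$-perturbation of $Q$, with $\rho\equiv(1+\delta_0)\nu_n$. Thus $v'=(I+D)v-\hat Q\tilde Q^Tv$, that is,
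$$v'=v-Qr+h,\qquad h=Dv-\hat Q(\tilde Q-Q)^Tv-(\hat Q-Q)r.$$
Taking norms,
$$\|h\|\le(\lambda+\gamma^2\rho\kappa)\|v\|+\gamma(\rho-1)\|r\|.\tag{3.3}$$
Substitution of the values of $\rho$ and $\kappa$ gives
$$\rho-1=\delta_0+\tfrac32\big(n+\tfrac53n^{1/2}\big)\delta_5\le\tfrac32(n^{1/2}+1)^2\delta_5,$$
$$\lambda+\gamma^2\rho\kappa=\tfrac32\delta_4\quad(\mathrm{fl}_2),\qquad \lambda+\gamma^2\rho\kappa\le\tfrac32\big(m+\tfrac53n^{1/2}\big)\gamma^2\delta_6\quad(\mathrm{fl}).$$
Therefore
$$\|h\|\le\alpha_0\|v\|+\beta_0\|r\|,\tag{3.4}$$
where $\beta_0\equiv(\beta-\epsilon)/\gamma\le\beta$, and $\alpha_0$ is $\frac32\delta$ for $\mathrm{fl}_2$ and $\frac32(m+\frac53n^{1/2})\gamma^2\delta$ for fl.

Since $Q^Tv'=-Er+Q^Th$, inequality 1 holds whenever $\alpha\ge\gamma\alpha_0$. Since
$$\|v-Qr\|^2=\|v\|^2-\|r\|^2+r^TEr,\qquad|r^TEr|\le\epsilon\|r\|^2,$$
the triangle inequality gives 2 and 3 whenever $\alpha\ge\alpha_0$. This covers every assertion except the one with $\epsilon\le2/(3m^{1/2})$. In that case $\gamma\le1+1/(3m^{1/2})$, so
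$$\gamma\big(m+\tfrac53n^{1/2}\big)\le m+2m^{1/2}+\tfrac59<(m^{1/2}+1)^2,$$
and again $\alpha\ge\gamma\alpha_0$. ∎

## 4. The Single Precision Constant and Two Examples

In [3], inequality 1 is asserted for fl with
$$\alpha=\tfrac32(m^{1/2}+1)^2\gamma^2\delta\tag{4.1}$$
and no stated restriction on $\epsilon$. However, the estimate for $\|h\|$ given there already contains $\|Q\|^2$, and multiplication by $Q^T$ brings in a third power. The first example shows that the unrestricted assertion is false.

*Example 1.* Use IEEE double precision as the working precision, so that $\delta_0=2^{-53}$, and take
$$Q=2^6(1,1,1,1)^T,\qquad v=(1,\,2^{-54},\,-1,\,-2^{-54})^T.$$
Then $Q^Tv=0$, and with $\epsilon=2^{14}-1$ we have $\gamma=2^7$ and $\delta<1.01\delta_0$. The computed partial sums of $Q^Tv$ are $2^6$, $2^6$, $0$, $-2^{-48}$. The remaining operations are exact and give $v'=v+2^{-42}(1,1,1,1)^T$. Hence $\|Q^Tv'\|=32\cdot2^{-39}$. With (4.1), the right side of inequality 1 is $13.5\cdot2^{14}\delta\|v\|<20\cdot2^{-39}$.

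The second example shows that, within the model of Section 2, the order $m^{-1/2}$ of our restriction cannot be improved.

*Example 2.* Let $n=1$, $Q=\gamma e_1$ and $v=e_1$, where $e_1$ is the first coordinate vector. In the computation of $s$ take $D_2=\dots=D_m=\lambda$, and let all other errors vanish. Then $s=\gamma(1+\lambda)^{m-1}$ and
$$\|Q^Tv'\|=\gamma[\gamma^2(1+\lambda)^{m-1}-1]\ge\gamma\epsilon+\tfrac32(m-1)\gamma^3\delta_0.$$
With (4.1), the right side of inequality 1 is $\gamma\epsilon+\frac32[(m^{1/2}+1)^2+4\gamma]\gamma^2\delta$. For fixed $m$ and $\epsilon$ we have $\delta/\delta_0\to1$ as $\delta_0\to0$. The inequality therefore fails for small $\delta_0$ whenever $(m-5)\gamma>(m^{1/2}+1)^2$. This happens for $\epsilon=5/m^{1/2}$ and all large $m$.

More is true if sums and differences have relative error at most $\delta_0$, as in IEEE arithmetic. Then (2.1) holds with $\theta=\delta_0$ and $\phi=2\delta_0$, and (3.1) allows
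$$\kappa=(m-1+2n^{1/2})\delta_0(1+\lambda)^{m-1}.$$
The coefficient of $\|v\|$ in (3.3) is now at most $(m^{1/2}+1)^2\gamma^2\delta$. For such arithmetic, inequality 1 thus holds with the printed constant (4.1) whenever $\gamma\le\frac32$, that is, for all $\epsilon\le\frac54$.
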